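\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Gap}{{\rm Gap}}
\newcommand{\dom}{{\rm dom}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Approximation Cutting-Plane Method for Stochastic
Convex-Concave Minimax Optimization:\\ A Rate Set by the Noise Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents a stochastic approximation cutting-plane (SACP) method for nonsmooth stochastic convex-concave minimax optimization in dimension $d$. Dai, Wang and Zhang proved the expected rate $M_*D/\sqrt N$ for this problem, where $N$ counts oracle calls, $D$ bounds the distance to a saddle point and $M_*^2$ bounds the second moment of the stochastic subgradients. Under the same assumptions we replace $M_*$ by the standard deviation $\sigma$ of the oracle. Once $N$ exceeds $d$ by a polylogarithmic factor, the expected error is at most $(1+o(1))\sigma D/\sqrt N+\widetilde{\rm O}(\sigma Dd/N)$. The size of the subgradients enters only through logarithms, and the leading constant $1$ is optimal. Bounds of the same order hold for the restricted duality gap, in expectation and with high probability, under finite variance alone. With $s=\sigma D/\epsilon$, accuracy $\epsilon$ costs ${\rm O}(s^2)+\widetilde{\rm O}(d+ds)$ calls, compared with $\widetilde{\rm O}(d+ds^2)$ for earlier stochastic cutting-plane methods. We also prove a lower bound of order $ds^{1/4}$, up to logarithms. Hence the additive complexity $\widetilde{\rm O}(d+s^2)$ is impossible, even for minimization.
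\vskip 6pt \noindent \textbf{Key words}: stochastic convex-concave minimax optimization, stochastic approximation, cutting-plane method, expected convergence rate, high probability bound, oracle complexity.
\vskip 6pt \noindent \textbf{AMS subject classification}: 90C15, 90C47, 90C60
\end{abstract}

\section{Introduction}
We study the stochastic minimax problem
\begin{equation}\label{minimax}
\min_{x\in\R^n}\max_{y\in\R^m}\Big\{\phi(x,y)=\vartheta(x)+f(x,y)-\omega(y)\Big\},\qquad f(x,y)=\E[F(x,y,\xi)],
\end{equation}
in the setting of Dai, Wang and Zhang \cite{DWZ}. The known functions $\vartheta$ and $\omega$ are proper, convex and lower semicontinuous. The function $f$ is finite, continuous and convex-concave on $\mathbb Z=\dom\vartheta\times\dom\omega$. It need not be differentiable, and it is accessible only through stochastic subgradients.

\subsection{Special Cases}
Our results are of most use when the oracle noise is much smaller than the subgradients. This happens in each of the following forms of \eqref{minimax}.
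\begin{description}
\item[Problems sampled in batches.] If one call averages $b$ samples, its variance falls by the factor $b$. Its second moment stays above the squared norm of the mean subgradient.
\item[Problems with large deterministic terms.] An exact penalty or a nonsmooth coupling term that is evaluated without error enlarges the subgradients and adds no noise.
\item[Stochastic convex conic optimization.] The gradient of the Lagrangian contains the constraint Jacobian applied to a multiplier. It can be large even if the constraints are observed almost exactly.
\end{description}

\subsection{Motivation and Contributions}
Write $z=(x,y)$. The expected rate in \cite{DWZ} rests on four conditions.
\begin{itemize}
\item[({\bf A1})] Every oracle call uses a new sample, and the samples are i.i.d.\ copies of $\xi$.
\item[({\bf A2})] At $z\in\mathbb Z$ the oracle returns $G(z,\xi)$, whose mean $g(z)$ lies in $\partial_xf(z)\times\partial_y[-f](z)$.
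\item[({\bf A3})] The function $\phi$ has a saddle point $z^*=(x^*,y^*)\in\mathbb Z$.
\item[({\bf A4})] For a selection $v(z)\in\partial\vartheta(x)\times\partial\omega(y)$, one has $\E\|v(z)+G(z,\xi)\|^2\le M_*^2$ on $\mathbb Z$.
\end{itemize}
Let a starting point $z^0\in\mathbb Z$ and a positive number $D\ge\|z^0-z^*\|$ be given. Put
$$
Z=\big(\dom\vartheta\cap \mathbb B(x^0,D)\big)\times\big(\dom\omega\cap \mathbb B(y^0,D)\big),\qquad d=\dim Z\le n+m,
$$
and assume $d\ge1$. For $z\in Z$, the minimax optimality measure of \cite{DWZ} and the restricted duality gap are
$$
\epsilon_\phi(z)=\phi(x,y^*)-\phi(x^*,y),\qquad
\Gap(z)=\sup_{u\in Z}\big\{\phi(x,u_y)-\phi(u_x,y)\big\}.
$$
One has $0\le\epsilon_\phi\le\Gap$. The gap is the more demanding measure: for $\phi=xy$, the function $\epsilon_\phi$ vanishes everywhere.

Theorem 2.1 of \cite{DWZ} shows that the stochastic approximation proximal subgradient (SAPS) method, run for $N$ calls, returns a point with
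\begin{equation}\label{old}
\E[\epsilon_\phi(\widetilde z^N)]\le M_*D/\sqrt N .
\end{equation}
Theorem 2.2 there gives ${\rm O}(\Omega M_*D/\sqrt N)$ with probability $1-2e^{-\Omega}$. It further assumes an exponential moment, a bounded oracle and bounded iterates.

The constant $M_*$ mixes two quantities. We separate them by writing $H(z,\xi)=v(z)+G(z,\xi)$ and $h(z)=v(z)+g(z)$.
\begin{itemize}
\item[({\bf A4$'$})] There are known numbers $0<\sigma\le M$ such that, for $z\in Z$,
$$\|h(z)\|\le M,\qquad \E\|G(z,\xi)-g(z)\|^2\le\sigma^2.$$
\end{itemize}
Condition {\bf(A4)} implies {\bf(A4$'$)} with $M=\sigma=M_*$, but the best $\sigma$ may be far smaller. Statistical lower bounds force only an error of order $\sigma D/\sqrt N$. The deterministic lower bound of order $MD/\sqrt N$ applies only while $N\lesssim d$ \cite{NY}. This leaves room to replace $M_*$ by $\sigma$ in \eqref{old}, without a factor depending on $d$, when $N$ is large.

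Our contributions are the following.
\begin{itemize}
\item For every fixed $\beta\in(0,1/50]$, and once $N$ exceeds $d$ by a polylogarithmic factor, the SACP method satisfies
$$
\E[\epsilon_\phi(\widehat z)]\le(1+{\rm O}(\beta))\frac{\sigma D}{\sqrt N}+\widetilde{\rm O}\Big(\frac{\sigma Dd}{N}\Big).
$$
The expected gap has the same order (Theorem \ref{th-exp}). The constant $M$ occurs only inside logarithms.
\item With probability $1-6e^{-\Omega}$, the gap has leading term ${\rm O}(\sigma D\sqrt{\Omega/N})$ (Theorem \ref{th-prob}). None of the three additional assumptions of \cite[Theorem 2.2]{DWZ} is needed.
\item The leading constant $1$ cannot be lowered (Proposition \ref{prop-const}). With $s=\sigma D/\epsilon$, accuracy $\epsilon$ can require order $ds^{1/4}$ calls, up to logarithms (Theorem \ref{th-low}). Thus some product of dimension and noise must appear in the complexity. The exponent of $s$ in that product lies between $1/4$ and $1$, and we do not determine it.
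\end{itemize}

\subsection{Related Work}
\begin{description}
\item[Stochastic minimax problems.] The $N^{-1/2}$ gap bound on compact sets appears in Nemirovski \emph{et al.} \cite{NJLS}. Stochastic mirror-prox \cite{JNT} moves the smooth part of the operator to a lower-order term, while the nonsmooth part stays in the $N^{-1/2}$ term. For minimization, recent work sharpens the dependence on the noise and the confidence level \cite{Das,Liu,Zhang26}. Any bound independent of $d$ must still contain $MD/\sqrt N$. With an exact oracle, cutting-plane methods solve saddle problems in $\widetilde{\rm O}(d)$ calls \cite{NOR,JLSW}.

\item[Cutting planes with noisy subgradients.] Estimating every cut to the target accuracy costs $\widetilde{\rm O}(d+ds^2)$ calls, which is the rate $\widetilde{\rm O}(\sigma D\sqrt{d/N})$. For this approach see \cite{FGV,SZ}, and \cite[Appendix G]{Quad} for a recent instance. The closest work to ours is by Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ}, on minimization. They obtain $\widetilde{\rm O}(d+s^2)$ when the noise is isotropic, that is, of size about $\sigma/\sqrt d$ in every direction. Under a variance bound they obtain $\widetilde{\rm O}(d+ds^2)$ and leave open whether the additive bound is attainable. We improve the second bound and answer the question negatively. To our knowledge both results are new even for minimization.

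\item[Techniques.] We use several known ideas. Cuts through the centroid come from the center-of-gravity method; see \cite{NY,BV}. The link between gradient steps and exponential weights with a Gaussian prior is explained in \cite{HEK}. Weighting cut points by Lagrange multipliers follows the accuracy certificates of \cite{NOR}. The median estimator is from \cite{NY,HS}, and truncation around a reference vector is used in \cite{Nazin}. Our hard instances use Nemirovski's chain of affine functions \cite{Nem94,BJLLS}. Hiding that chain behind an $\ell_\infty$ term with a random matrix is an idea from the memory lower bound of \cite{MSSV}, and Bernoulli masking appears in \cite{Arj}. The new step in the upper bound is to take cuts much less accurate than the target and let unbiased steps supply the remaining accuracy.
\end{description}

\begin{center}
\begin{tabular}{ll}
\toprule
 & Oracle calls for accuracy $\epsilon$, with $s=\sigma D/\epsilon$\\
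\midrule
Stochastic approximation \cite{NJLS,DWZ} & ${\rm O}(M^2D^2/\epsilon^2+s^2)$\\
Stochastic cutting planes, minimization \cite{MOSZ} & $\widetilde{\rm O}(d+ds^2)$\\
Corollary \ref{cor-comp} & ${\rm O}(s^2)+\widetilde{\rm O}(d+ds)$\\
Theorem \ref{th-low}, lower bound & $c\,ds^{1/4}/\log^{9/8}d$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Organization and notations}
{\bf Organization.} Section \ref{sec-method} gives the method and its rates. Section \ref{sec-conic} applies them to conic programs, and Section \ref{sec-low} proves the lower bounds. Section \ref{sec-disc} discusses what remains open. Standard tools are collected in the Appendix.\\[2mm]
{\bf Notations.} Norms are Euclidean, $\mathbb B(z,r)$ is a closed ball, $\Pi_S$ is the projection onto $S$, and $\delta_S$ is the indicator function of $S$. We write $\|a\|_\Sigma=(a^T\Sigma a)^{1/2}$. Volumes and densities are taken in the affine hull of $Z$. The letters $c,C$ denote positive absolute constants that may change between lines. The notation $\widetilde{\rm O}$ hides powers of logarithms of $d$, $N$, $M/\sigma$ and $MD/\epsilon$.

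\section{Stochastic Approximation Cutting-Plane Method}\label{sec-method}
The set $Z$ is convex, contains $z^*$ and has diameter at most $3D$. The subgradient inequalities give
\begin{equation}\label{subgrad}
\phi(x,u_y)-\phi(u_x,y)\le\ip{h(z)}{z-u},\qquad z,u\in Z .
\end{equation}
In particular, $\ip{h(z)}{z-z^*}\ge0$ and $\Gap(z)\le3MD$.

The method keeps a Gaussian distribution restricted to a convex subset of $Z$ and queries its mean. If the linear function $\ip h\cdot$ varies little under this distribution, a subgradient step is cheap, however large $\|h\|$ is. If it varies much, even a shallow and inaccurate cut removes a fixed fraction of the mass. A short pilot estimate detects large variation, and occasional randomly timed cuts deal with the intermediate range.

Fix $\beta\in(0,1/50]$, a confidence parameter $\Omega\ge1$ and a budget $N$. Let $c_0\ge2^{18}$ be a sufficiently large absolute constant. Set $L=\lceil\Omega+3\log(NM/\sigma)\rceil$, and assume that
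\begin{equation}\label{burn}
N\ge16c_0\,dL^3/\beta^5 .
\end{equation}
The batch size, the number of subgradient steps and the working noise level are
\begin{equation}\label{par1}
b=\Big\lceil\frac L\beta\Big\rceil,\qquad K=\Big\lfloor\frac{(1-25\beta)N}{b}\Big\rfloor,\qquad
\bar\sigma=\sigma\max\Big\{1,\frac{c_0dL^{5/2}}{\beta^4\sqrt N}\Big\}.
\end{equation}
In the algorithm and its analysis we rescale $z$ and $\phi$ so that
\begin{equation}\label{norm}
D=1,\qquad\bar\sigma=\sqrt b .
\end{equation}
This preserves $\sigma/\bar\sigma$ and $\varrho:=M/\sigma$. An error in these units is converted back by multiplying it by $D\bar\sigma/\sqrt b$. The remaining parameters are
\begin{equation}\label{par2}
\begin{gathered}
\gamma=\frac1{\sqrt K},\qquad T=\frac{\beta\sqrt K}{dL},\qquad \nu=\gamma T=\frac{\beta}{dL},\qquad \tau=\beta\sqrt\nu,\qquad \lambda=\frac1\beta\sqrt{\frac K\Omega},\\
q=\Big\lceil\Big(\frac{18\sigma}{\tau}\Big)^2\Big\rceil,\qquad A=\frac{c_0\,b\,dL}{\beta^2},\qquad \kappa=\frac AK,\qquad J=\lceil4A\rceil .
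\end{gathered}
\end{equation}
Since $b\le2L/\beta$ and $K\ge N/(4b)$, condition \eqref{burn} gives $K\ge c_0b\,dL/\beta^3$. Together with $\Omega\le L$ and $\sigma\le\sqrt b$, this yields
\begin{equation}\label{easy}
\begin{gathered}
\kappa\le\beta,\qquad J\le K,\qquad \beta\sqrt K\ge1,\qquad N^{-1/2}\le\tau\le1,\qquad 12\sqrt b\le\lambda\le K,\\
Kb\ge(1-26\beta)N,\qquad M\le\varrho\sqrt N,\qquad e^{-L}\le e^{-\Omega}(N\varrho)^{-3}.
\end{gathered}
\end{equation}

Let ${\rm Med}(z,j)$ be the estimator of $h(z)$ described in Lemma \ref{lem-med}. It uses $8Lj$ new samples. We call it \emph{accurate} if its error is at most $6\sigma/\sqrt j$, which fails with probability at most $e^{-L}$.

\begin{algorithm}[ht]
\caption{Stochastic approximation cutting-plane (SACP) method}\label{alg}
\begin{algorithmic}[1]
\State Set $Z_0=Z$, $\Phi_0(u)=-\|u-z^0\|^2/(2\gamma)$ and $k=1$.
\State Let $z^k$ and $\Sigma_k$ be the mean and covariance of the distribution $P_k$ on $Z_{k-1}$ with density proportional to $\exp(\Phi_{k-1}/T)$. Compute $p_k={\rm Med}(z^k,1)$. Toss an independent coin that shows heads with probability $\kappa$.
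\State ({\it Cut.}) If the coin shows heads or $\|p_k\|_{\Sigma_k}>40\sqrt{b\nu}$, compute $a_k={\rm Med}(z^k,q)$ and set
$$Z_k=\{u\in Z_{k-1}:\ip{a_k}{u-z^k}\le3\tau\},\qquad\Phi_k=\Phi_{k-1}.$$
If this is the $J$-th cut or $Z_k$ has volume zero, abort.
\State ({\it Subgradient step.}) If no cut was made, let $\bar H_k$ be the mean of $b$ new samples of $H(z^k,\xi)$ and set
$$\widehat H_k=\Pi_{\mathbb B(p_k,\lambda)}(\bar H_k),\qquad \Phi_k(u)=\Phi_{k-1}(u)+\ip{\widehat H_k}{z^k-u},\qquad Z_k=Z_{k-1}.$$
\State If fewer than $K$ subgradient steps have been made, increase $k$ by one and go to {\bf Step 2}.
\State Give weight $w_j=1$ to each subgradient step. Give the cuts as weights $w_j\ge0$ the Lagrange multipliers (of least norm) of the concave program
\begin{equation}\label{final}
\sup\big\{\Phi_k(u):u\in Z,\ \ip{a_j}{u-z^j}\le2\tau\mbox{ for every cut }j\big\}.
\end{equation}
Abort if there are none. Otherwise return $\widehat z=\sum_jw_jz^j/\sum_jw_j$.
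\end{algorithmic}
\end{algorithm}

An aborted run returns $\widehat z=z^0$. Each $P_k$ is a Gaussian distribution with covariance $\nu I$ conditioned on a convex set, so Lemma \ref{lem-gauss} applies to it.

\begin{remark}\rm
The method evaluates $v$ instead of a proximal mapping. It need not know the particular selection in {\bf(A4)}. That condition makes $\phi$ $M_*$-Lipschitz in each variable, and all queries lie in the relative interior of $Z$. Any measurable selection therefore works with $M=\sqrt2M_*$, after $H$ is projected onto the linear space parallel to $Z$.
\end{remark}

\begin{lemma}\label{lem-count}
Algorithm \ref{alg} makes at most $N$ oracle calls.
\end{lemma}
{\bf Proof}. There are at most $K+J\le2K$ iterations. The pilot estimates use at most $16KL\le16\beta Kb$ calls, and the subgradient steps use at most $Kb$. By \eqref{norm} and \eqref{par2}, $q\le1+324(\sigma/\bar\sigma)^2b\,dL/\beta^3$. Using $J\le\min\{K,5A\}$ and $b\le2L/\beta$, we see that the cuts use at most
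$$
8LJq\le8\beta Kb+51840\,c_0\frac{d^2L^5}{\beta^7}\Big(\frac\sigma{\bar\sigma}\Big)^2\le8\beta Kb+\beta N
$$
calls. The total is at most $(1+24\beta)(1-25\beta)N+\beta N\le N$. \hfill$\Box$

\subsection{Expected convergence rate analysis}
Write $h_k=h(z^k)$. Put $\Delta_k=\widehat H_k-h_k$ if iteration $k$ is a subgradient step with an accurate pilot estimate, and $\Delta_k=0$ otherwise. Define
$$
Q=\sum_j\|\Delta_j\|^2,\qquad U_k=\sum_{j\le k}\ip{\Delta_j}{z^*-z^j},\qquad V=\Big\|\sum_j\Delta_j\Big\|,
$$
and let $U$ be the last value of $U_k$. These noise terms do not involve $M$.

\begin{lemma}\label{lem-noise}
One has $\E Q\le K$, $\E U\le3K/(2\lambda)$, $\E V\le\sqrt K+K/(2\lambda)$ and $\|\Delta_k\|\le2\lambda$. For each $t\ge1$, with probability at least $1-5e^{-t}$,
\begin{equation}\label{noise}
Q\le2K+4\lambda^2t,\qquad \max_k|U_k|+V\le C\big(\sqrt{Kt}+\lambda t+K/\lambda\big).
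\end{equation}
\end{lemma}
{\bf Proof}. Let $\E_k$ denote expectation given the past, the pilot $p_k$ and the $k$-th coin. This information determines whether $k$ is a subgradient step with an accurate pilot, and there are at most $K$ such steps. At such a step $\|p_k-h_k\|\le6\sqrt b\le\lambda/2$, so $\mathbb B(p_k,\lambda)$ contains $\mathbb B(h_k,\lambda/2)$. Consequently
$$
\|\Delta_k\|\le\min\{2\lambda,\|\bar H_k-h_k\|\},\qquad
\|\widehat H_k-\bar H_k\|\le\Big(\|\bar H_k-h_k\|-\frac\lambda2\Big)_+\le\frac{\|\bar H_k-h_k\|^2}{2\lambda}.
$$
Since $\bar H_k$ is unbiased with variance at most $\sigma^2/b\le1$, we get $\E_k\|\Delta_k\|^2\le1$ and $\|\E_k\Delta_k\|\le1/(2\lambda)$. The three expectation bounds follow, the last by orthogonality of martingale differences.

As $e^r\le1+2r$ on $[0,1]$, each such step satisfies $\E_k\exp(\|\Delta_k\|^2/(4\lambda^2))\le\exp(2/(4\lambda^2))$. Markov's inequality gives the bound on $Q$, with failure probability $e^{-t}$. For the other bound, apply Lemma \ref{lem-pin} to $\Delta_k-\E_k\Delta_k$ and to $\ip{\Delta_k-\E_k\Delta_k}{z^*-z^k}$, and add the biases. \hfill$\Box$\\

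Call iteration $k$ \emph{steep} if $\|h_k\|_{\Sigma_k}>31\tau$. Among the first $k$ iterations, let $n_k$ be the number of steep ones and $n_k'$ the number of steep ones that are cuts. Let $\mathcal E$ be the event on which the following hold:
\begin{itemize}
\item[(E1)] every estimate $p_k$ and $a_k$ is accurate;
\item[(E2)] $\kappa n_k\le2n_k'+2L$ for every $k$, and at most $3A$ coins show heads;
\item[(E3)] the bounds \eqref{noise} hold with $t=L$.
\end{itemize}

\begin{lemma}\label{lem-event}
One has $\Prob(\mathcal E^c)\le e^{-\Omega}/(N^2\varrho)$.
\end{lemma}
{\bf Proof}. There are at most $3K$ estimates, so (E1) fails with probability at most $3Ke^{-L}$.

Let $n_k''\le n_k'$ count the steep iterations with heads. Steepness is determined before the coin is tossed, and $1-\kappa+\kappa/e\le e^{-\kappa/2}$. Hence $\exp(\kappa n_k/2-n_k'')$ is a supermartingale. It ever exceeds $e^L$ with probability at most $e^{-L}$. Among $2K$ coins the expected number of heads is $2A$, and by Chernoff's bound the number exceeds $3A$ with probability at most $e^{-A/6}\le e^{-L}$.

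With Lemma \ref{lem-noise}, the total failure probability is at most $(3K+7)e^{-L}\le Ne^{-L}$. Now use \eqref{easy}. \hfill$\Box$\\

The next proposition is the main estimate. It has the form of the usual stochastic approximation inequality, with squared errors in place of squared subgradients.

\begin{proposition}\label{prop-key}
Assume {\bf(A1)}--{\bf(A3)}, {\bf(A4$'$)} and \eqref{burn}. On $\mathcal E$, Algorithm \ref{alg} does not abort, its total weight $W=\sum_jw_j$ is at least $K$, and for every $u\in Z$,
\begin{equation}\label{key}
W\big[\phi(\widehat x,u_y)-\phi(u_x,\widehat y)\big]\le\frac{\|u-z^0\|^2}{2\gamma}+\frac{\gamma Q}{2(1-\beta)}+\sum_j\ip{\Delta_j}{u-z^j}+C\beta\sqrt K .
\end{equation}
\end{proposition}
{\bf Proof}. Work on $\mathcal E$. The constants $C$ in this proof do not depend on $c_0$. Accuracy and $\Sigma_k\preceq\nu I$ give
\begin{equation}\label{acc}
\|p_k-h_k\|_{\Sigma_k}\le6\sqrt{b\nu},\qquad\|a_k-h_k\|\le\tau/3 .
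\end{equation}
Thus every subgradient step has $\|h_k\|_{\Sigma_k}\le46\sqrt{b\nu}$. A cut without heads has $\|h_k\|_{\Sigma_k}>34\sqrt{b\nu}$ and is therefore steep. We estimate from both sides the potential
$$
\Psi_k=T\log\Big(\frac1{{\rm vol}\,Z}\int_{Z_k}\exp(\Phi_k(u)/T)\,du\Big),\qquad\Psi_0\le0 .
$$

\emph{Step 1: upper bound on the potential.} No cut increases $\Psi_k$. At a steep cut, \eqref{acc} gives $\|a_k\|_{\Sigma_k}\ge30\tau$. By Lemma \ref{lem-gauss}(iii), such a cut removes $P_k$-mass at least $1/e-1/10>1/4$. It therefore lowers the potential by at least $T/4$.

At a subgradient step the potential increases by $T\Lambda(\widehat H_k/T)$, where
$$\Lambda(a)=\log\int e^{\ip a{z^k-u}}dP_k(u).$$
The parameters satisfy $\kappa T=c_0b\gamma/\beta$. Hence
$$
\frac{\|h_k\|_{\Sigma_k}^2}{(\beta T)^2}\le\frac{46^2b\gamma}{\beta^2T}=\frac{46^2\kappa}{c_0\beta}\le\frac14 .
$$
We use the convexity of $\Lambda$, then Lemma \ref{lem-gauss}(i) for the noise and Lemma \ref{lem-gauss}(ii) for the mean:
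\begin{equation}\label{split}
T\Lambda\Big(\frac{\widehat H_k}T\Big)\le(1-\beta)T\Lambda\Big(\frac{\Delta_k}{(1-\beta)T}\Big)+\beta T\Lambda\Big(\frac{h_k}{\beta T}\Big)
\le\frac{\gamma\|\Delta_k\|^2}{2(1-\beta)}+\frac{6\|h_k\|_{\Sigma_k}^2}{\beta T}.
\end{equation}
If the step is not steep, the last term is at most $6\cdot31^2\beta\gamma$. These terms sum to at most $C\beta\sqrt K$. If the step is steep, the last term is at most $6\cdot46^2b\gamma/\beta\le\kappa T/16$. By (E2), these terms sum to at most $T(n_k'+L)/8$. Since $TL\le\beta\sqrt K$, we obtain
\begin{equation}\label{upper}
\Psi_k\le\frac{\gamma Q}{2(1-\beta)}+C\beta\sqrt K-\frac T8n_k' .
\end{equation}

\emph{Step 2: lower bound on the potential.} Let
$$
Z_k^-=\{u\in Z:\ip{a_j}{u-z^j}\le2\tau\mbox{ for every cut }j\le k\}.
$$
By \eqref{subgrad} and \eqref{acc}, $\ip{a_j}{z^*-z^j}\le\tau$. So $z^*$ satisfies all these constraints strictly.

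Fix $u\in Z_k^-$ and put $S=(1-e^{-L})u+e^{-L}Z$. This subset of $Z$ has volume $e^{-dL}\,{\rm vol}\,Z$ and lies within distance $3e^{-L}$ of $u$. By \eqref{easy}, $3e^{-L}\|a_j\|\le3e^{-L}(M+1)\le\tau$, and so $S\subset Z_k$. In particular $Z_k$ has positive volume. On $Z$ the function $\Phi_k$ is Lipschitz with constant $K(M+2\lambda)+\sqrt{2K}\le5N^2\varrho$. Hence $\Phi_k\ge\Phi_k(u)-1$ on $S$, and
$$
\Psi_k\ge\Phi_k(u)-1-TdL\ge\Phi_k(u)-2\beta\sqrt K .
$$
Combining this with \eqref{upper} gives
\begin{equation}\label{inner}
\Phi_k(u)+\frac T8n_k'\le\frac{\gamma Q}{2(1-\beta)}+C\beta\sqrt K,\qquad u\in Z_k^- .
\end{equation}

\emph{Step 3: the number of cuts.} By \eqref{subgrad}, $\Phi_k(z^*)\ge-U_k-\sqrt K/2$. Inserting this and (E3) into \eqref{inner} gives $Tn_k'\le CL\sqrt K/\beta^2$. Therefore
$$
n_k'\le CdL^2/\beta^3\le Cb\,dL/\beta^2<A
$$
if $c_0$ is large enough. Every cut is steep or has heads, so there are fewer than $4A\le J$ cuts. The method thus reaches Step 6 of the algorithm.

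\emph{Step 4: all points of $Z$.} The program \eqref{final} has a finite value $\Phi^*$ and is strictly feasible. It therefore has multipliers \cite[Theorem 28.2]{Rock}, which satisfy
$$
\Phi_k(u)+\sum_{j\ {\rm cut}}w_j\big(\ip{a_j}{z^j-u}+2\tau\big)\le\Phi^*,\qquad u\in Z .
$$
For a cut, \eqref{acc} gives $\ip{h_j}{z^j-u}\le\ip{a_j}{z^j-u}+\tau$. The slack thus absorbs the error of the cut, whatever its weight. It follows that
$$
\sum_jw_j\ip{h_j}{z^j-u}\le\Phi^*+\frac{\|u-z^0\|^2}{2\gamma}+\sum_j\ip{\Delta_j}{u-z^j}.
$$
Bound $\Phi^*$ by \eqref{inner}. Bound the left side from below by \eqref{subgrad} and Jensen's inequality. This proves \eqref{key}. \hfill$\Box$

\begin{theorem}\label{th-exp}
Assume {\bf(A1)}--{\bf(A3)} and {\bf(A4$'$)}. Let $\beta\in(0,1/50]$ and $\Omega=1$, and let $N$ satisfy \eqref{burn}. Algorithm \ref{alg} makes at most $N$ oracle calls, and its output has the following properties.
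\begin{description}
\item[(a)] $\displaystyle\E[\epsilon_\phi(\widehat z)]\le(1+C\beta)\,\sigma D\max\Big\{\frac1{\sqrt N},\frac{c_0dL^{5/2}}{\beta^4N}\Big\}$.
\item[(b)] $\displaystyle\E[\Gap(\widehat z)]\le C\sigma D\max\Big\{\frac1{\sqrt N},\frac{c_0dL^{5/2}}{\beta^4N}\Big\}$.
\end{description}
\end{theorem}
{\bf Proof}. The number of calls is given by Lemma \ref{lem-count}. Both error measures are nonnegative and $W\ge K$. Take $u=z^*$ in \eqref{key}, and then take the supremum over $u\in Z$. In the units \eqref{norm} we obtain, on $\mathcal E$,
\begin{align}
K\epsilon_\phi(\widehat z)&\le\frac{\sqrt K}2+\frac{\gamma Q}{2(1-\beta)}+U+C\beta\sqrt K,\label{e1}\\
K\,\Gap(\widehat z)&\le\sqrt K+\gamma Q+U+3V+C\beta\sqrt K.\label{e2}
\end{align}
Always $K\,\Gap(\widehat z)\le3KM$ and $|U|\le6K\lambda$, and both bounds are at most $6N^2\varrho$. By Lemma \ref{lem-event}, the event $\mathcal E^c$ therefore adds at most $12\le12\beta\sqrt K$ when expectations are taken. Lemma \ref{lem-noise}, with $\lambda=\sqrt K/\beta$, now gives
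$$
\E[\epsilon_\phi(\widehat z)]\le(1+C\beta)/\sqrt K,\qquad\E[\Gap(\widehat z)]\le C/\sqrt K .
$$
Multiply by $D\bar\sigma/\sqrt b$ and use $Kb\ge(1-26\beta)N$. \hfill$\Box$

\begin{remark}\label{rem-lim}\rm
Fix $d$, $M$, $\sigma$ and $D$, and take $\beta=N^{-1/10}$. Then, uniformly over the problem class,
$$\limsup_{N\to\infty}\sqrt N\,\E[\epsilon_\phi(\widehat z)]\le\sigma D.$$
This is \eqref{old} with the same constant and with $\sigma$ in place of $M_*$.
\end{remark}

\begin{corollary}\label{cor-comp}
Let $0<\epsilon\le MD$ and $s=\sigma D/\epsilon$. A point with expected gap at most $\epsilon$ can be found with
$$
{\rm O}\Big(s^2+d(1+s)\log^3\frac{2dMD}{\epsilon}\Big)
$$
oracle calls.
\end{corollary}
{\bf Proof}. Replace $\sigma$ by $\max\{\sigma,\epsilon/D\}$, so that $1\le s\le MD/\epsilon$. Put $\ell=\log(2dMD/\epsilon)$, $\beta=1/50$ and $N=\lceil C'(s^2+ds\ell^3)\rceil$. Then $L={\rm O}(\ell+\log C')$. For a large absolute constant $C'$, condition \eqref{burn} holds and the bound of Theorem \ref{th-exp}(b) is at most $\epsilon$. \hfill$\Box$

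\subsection{High probability performance analysis}
The truncation in the subgradient steps gives a deviation bound with no further assumption on the oracle.

\begin{theorem}\label{th-prob}
Assume {\bf(A1)}--{\bf(A3)} and {\bf(A4$'$)}. Run Algorithm \ref{alg} with $\beta=1/50$, a given $\Omega\ge1$, and $N$ satisfying \eqref{burn}. Then
$$
\Prob\Big\{\Gap(\widehat z)>C\sigma D\sqrt\Omega\Big(\frac1{\sqrt N}+\frac{dL^{5/2}}N\Big)\Big\}\le6e^{-\Omega}.
$$
\end{theorem}
{\bf Proof}. With probability at least $1-6e^{-\Omega}$, the event $\mathcal E$ occurs and \eqref{noise} holds with $t=\Omega$. Since $\lambda=50\sqrt{K/\Omega}$, we then have $\gamma Q\le C\sqrt K$ and $|U|+V\le C\sqrt{K\Omega}$. By \eqref{e2}, $\Gap(\widehat z)\le C\sqrt{\Omega/K}$. Multiply by $D\bar\sigma/\sqrt b$ as before. \hfill$\Box$\\

The choice $\Omega=\log N$ allows a direct comparison with the bound ${\rm O}(M_*D\log N/\sqrt N)$ of \cite[Corollary 2.1]{DWZ}.

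\begin{corollary}
In Theorem \ref{th-prob}, let $\Omega=\log N$ and suppose also that $N\ge d^2L^5$. Then $\Gap(\widehat z)\le C\sigma D\sqrt{\log N/N}$ with probability at least $1-6/N$.
\end{corollary}

\section{Stochastic Convex Conic Optimization}\label{sec-conic}
The second problem treated in \cite{DWZ} is
\begin{equation}\label{CP}
\min_{x\in X}\ f_0(x)=\E[F_0(x,\xi)]\quad\mbox{s.t.}\quad g_0(x)=\E[G_0(x,\xi)]\in\mathcal K .
\end{equation}
Here $X$ is convex and compact with diameter at most $R$, and $\mathcal K\subset\R^m$ is a closed convex cone with polar $\mathcal K^\circ$. The functions $f_0$ and $\ip y{g_0(\cdot)}$, $y\in\mathcal K^\circ$, are convex and continuously differentiable near $X$. We assume {\bf(A1)} and the following.
\begin{itemize}
\item[({\bf C1})] The oracle returns unbiased estimates of $\nabla f_0$, ${\rm D}g_0$ and $g_0$, with mean square errors at most $\sigma_f^2$, $\sigma_J^2$ and $\sigma_g^2$, respectively.
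\item[({\bf C2})] The Lagrangian $f_0(x)+\ip y{g_0(x)}$ has a saddle point $(x^*,y^*)$ on $X\times\mathcal K^\circ$, and a positive number $\Gamma\ge2\|y^*\|$ is known.
\end{itemize}
Apply Algorithm \ref{alg} with
$$
f(x,y)=f_0(x)+\frac\Gamma R\ip y{g_0(x)},\qquad\vartheta=\delta_X,\qquad\omega=\delta_{\mathcal K^\circ\cap\mathbb B(0,R)},
$$
starting from $z^0=(x^0,0)$ with $D=\sqrt2R$. Condition {\bf(A4$'$)} holds with $\sigma=\sigma_f+\Gamma\sigma_J+\Gamma\sigma_g/R$, which we take to be positive, and any bound $M\ge\sigma$ on $\|\nabla f\|$ over $Z$.

\begin{theorem}\label{th-conic}
Choose the parameters as in Theorem \ref{th-prob}, and put
$$
\epsilon_N=C\sqrt\Omega\,\big(R\sigma_f+R\Gamma\sigma_J+\Gamma\sigma_g\big)\Big(\frac1{\sqrt N}+\frac{dL^{5/2}}N\Big).
$$
With probability at least $1-6e^{-\Omega}$,
$$
|f_0(\widehat x)-f_0(x^*)|\le\epsilon_N,\qquad\dist(g_0(\widehat x),\mathcal K)\le2\epsilon_N/\Gamma .
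$$
\end{theorem}
{\bf Proof}. Let $r=\dist(g_0(\widehat x),\mathcal K)$, and suppose that $\Gap(\widehat z)\le\epsilon_N$. In the definition of the gap take $u_x=x^*$ and maximize over $u_y$. Since $\ip{\widehat y}{g_0(x^*)}\le0$, this gives $f_0(\widehat x)-f_0(x^*)+\Gamma r\le\epsilon_N$. The saddle property gives $f_0(\widehat x)-f_0(x^*)\ge-\|y^*\|r\ge-\Gamma r/2$. The two inequalities imply both claims. \hfill$\Box$\\

The bounds on the gradients and constraint values enter the rates of \cite[Section 3]{DWZ} polynomially, and here they enter only through $L$. On the other hand, the method of that section does not need to know a bound on $\|y^*\|$.

\section{Lower Complexity Bounds}\label{sec-low}
In this section $\vartheta$ is the indicator function of $\mathbb B(0,D)\subset\R^d$ and $\omega=\delta_{\{0\}}$. Both error measures then equal $f(x)-\min_{\mathbb B(0,D)}f$. A method may be randomized and may use unlimited computation. Its queries and output lie in the ball, and each call uses a new sample, as in {\bf(A1)}. Our instances are random, so it suffices to treat deterministic methods and then average.

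\begin{theorem}\label{th-low}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, and let $s=\sigma D/\epsilon$ satisfy $\log d\le s\le d/\log d$. For every method making
$$N\le c\,ds^{1/4}/\log^{9/8}d$$
calls, there is an instance satisfying {\bf(A1)}--{\bf(A3)} and {\bf(A4$'$)} with $M=6\sqrt d\,\sigma$ on which the error is at least $7\epsilon/4$ with probability at least $3/4$. In particular, the expected error exceeds $\epsilon$.
\end{theorem}
{\bf Proof}. Rescale so that $D=1$ and $\epsilon=1/8$. Set
$$
r=\big\lfloor c_2(s/\sqrt{\log d})^{1/4}\big\rfloor,\qquad k=\lceil c_1r^4\log d\rceil,\qquad p=d-k,\qquad\alpha=\frac1{32r^{3/2}} .
$$
Choose $c_1$ large, then $c_2$ and $c$ small, and finally $d_0$ large. This ensures
\begin{equation}\label{lowpar}
r\ge2,\qquad k\le d/2,\qquad\sigma\ge\frac{2\sqrt{kr}}\alpha,\qquad N\le\frac{p(r-1)}{4\log(3d)} .
\end{equation}
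Write $x=(w,t)\in\R^p\times\R^k$. Draw independently $v_1,\ldots,v_r$ uniformly from the unit sphere of $\R^k$, and $a_1,\ldots,a_p$ from $\mathcal N(0,\sigma^2I_k/k)$. With $B=4\sigma\sqrt p$, define
\begin{equation}\label{hard}
f(w,t)=\max\Big\{\max_{i\le p}|Bw_i-\ip{a_i}t|-1,\ \ \max_{j\le r}\Big(\sqrt r\ip{v_j}t-\frac j{8r}\Big)\Big\}.
\end{equation}
This is the maximum of $2p$ affine \emph{wall pieces} and $r$ affine \emph{chain pieces}. Let $F(x,\xi)=f(x)+\ip\xi t$ with $\xi\sim\mathcal N(0,\sigma^2I_k/k)$. The oracle returns the gradient of the first active piece, in a fixed order, plus $(0,\xi)$. Its variance is $\sigma^2$.

We give the method more information, from which it can simulate this oracle. It is told the \emph{label} of the selected piece. For chain piece $j$ it receives $v_j$. The $l$-th time that a wall piece with index $i$ is selected, it receives $a_i+\zeta_{i,l}$, where the $\zeta_{i,l}$ are independent copies of $\xi$. We count its output as query $N+1$.

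\emph{Step 1: a good event.} For $0\le j<r$, let \emph{run $j$} be the run obtained, with the same $a_i$ and $\zeta_{i,l}$, after deleting the chain pieces $j+1,\ldots,r$. It is independent of $v_{j+1},\ldots,v_r$. Let $\mathcal A$ be the event on which:
\begin{itemize}
\item[(i)] $\sum_i\|a_i\|^2\le B^2$, and $|\ip{v_j}{v_{j'}}|\le\alpha$ for $j\ne j'$;
\item[(ii)] $\|\Pi_Sv_{j'}\|\le\alpha$ whenever $j<j'$ and $S$ is spanned by the $t$-components of at most $r$ queries of run $j$.
\end{itemize}
The first condition fails with probability at most $1/16$ by Markov's inequality. For a fixed subspace $S$ of dimension at most $r$, one has $\E\|\Pi_Sv_{j'}\|\le\sqrt{r/k}\le\alpha/2$. Concentration on the sphere then gives $\Prob(\|\Pi_Sv_{j'}\|>\alpha)\le2e^{-c'k\alpha^2}$ with an absolute constant $c'$. There are at most $2r^2(N+1)^r$ conditions of this kind. Also $N+1\le d^2$ and $k\alpha^2\ge c_1r\log d/1024$. Thus $\Prob(\mathcal A)\ge7/8$ for large $c_1$.

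On $\mathcal A$, all pieces have gradients of norm at most $\sqrt2B\le6\sqrt d\,\sigma$. Put $\bar t=-\sum_jv_j/(2\sqrt r)$ and $\bar w_i=\ip{a_i}{\bar t}/B$. Then $\|\bar w\|^2\le\|\bar t\|^2\le(1+r\alpha)/4\le1/2$. So $(\bar w,\bar t)$ is feasible, and
\begin{equation}\label{minval}
\min f\le-(1-r\alpha)/2\le-3/8 .
\end{equation}

\emph{Step 2: what a successful run must do.} Work on $\mathcal A$. Let $m_j$ be the first call of the true run at which a chain piece with index at least $j$ is selected, with $m_j=\infty$ if there is none. The queries up to and including $m_j$ agree with those of run $j-1$. If $m_r=\infty$, the output is a query of run $r-1$. Its value is then at least $-\sqrt r\alpha-1/8\ge-5/32$, and by \eqref{minval} its error is at least $7/32=7\epsilon/4$.

Suppose instead that $m_r\le N$, and write $(w^j,t^j)$ for query $m_j$. By (ii), $|\ip{v_{j'}}{t^j}|\le\alpha$ for $j'\ge j$. As $2\sqrt r\alpha<1/(8r)$, the selected piece is exactly $j$, so $m_1<\cdots<m_r$. That piece has a negative value, and therefore
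\begin{equation}\label{wall}
|Bw_i^j-\ip{a_i}{t^j}|\le1,\qquad i\le p,\ j\le r .
\end{equation}
At $t^{j+1}$, piece $j+1$ is at least as large as piece $j$. This gives $\ip{v_j}{t^{j+1}}\le-3\alpha$. For $S_j={\rm span}\{t^1,\ldots,t^j\}$, condition (ii) gives $|\ip{v_j}{\Pi_{S_j}t^{j+1}}|\le\alpha$. Hence
\begin{equation}\label{novel}
\dist(t^{j+1},S_j)\ge2\alpha,\qquad1\le j<r .
\end{equation}

\emph{Step 3: such runs are unlikely.} Fix a sequence of $N$ labels in which the chain labels $1,\ldots,r$ first appear in this order. Consider the \emph{forced run}, in which the method receives these labels and the corresponding vectors, whatever it queries. (Define the method arbitrarily on impossible histories.) Let $N_i$ be the number of wall labels with index $i$. All queries of the forced run are determined by the $v_j$ and the observations $a_i+\zeta_{i,l}$, $l\le N_i$. Condition on these data, and suppose that the queries satisfy \eqref{novel}.

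The $a_i$ are now independent Gaussian vectors with covariances $\sigma^2I_k/(k(1+N_i))$. At least $p/2$ indices have $N_i\le2N/p\le r-1$. For such an index, given $\ip{a_i}{t^1},\ldots,\ip{a_i}{t^j}$, the variable $\ip{a_i}{t^{j+1}}$ is Gaussian with standard deviation at least $2\alpha\sigma/\sqrt{kr}\ge4$. It falls in a prescribed interval of length $2$ with probability less than $1/e$. The forced run thus satisfies both \eqref{wall} and \eqref{novel} with probability at most $e^{-p(r-1)/2}$.

The true run equals the forced run for its own label sequence, and there are at most $(3d)^N$ sequences. By \eqref{lowpar},
$$
\Prob(\mathcal A\cap\{m_r\le N\})\le(3d)^Ne^{-p(r-1)/2}\le e^{-p(r-1)/4}\le1/8 .
$$
With probability at least $3/4$, the instance is therefore admissible and the error is at least $7\epsilon/4$. Averaging yields one admissible instance as claimed. \hfill$\Box$

\begin{corollary}
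Under a variance bound, no method attains accuracy $\epsilon$ in $\widetilde{\rm O}(d+\sigma^2D^2/\epsilon^2)$ calls on all Lipschitz convex minimization problems.
\end{corollary}
{\bf Proof}. For $s=\sqrt d$ and $M=6\sqrt d\,\sigma$, this bound would be $d$ times a power of $\log d$. Theorem \ref{th-low} requires $c\,d^{9/8}/\log^{9/8}d$ calls. \hfill$\Box$\\

A simpler use of the chain shows that the constant in Remark \ref{rem-lim} is the best one valid in all dimensions.

\begin{proposition}\label{prop-const}
For every $\eta\in(0,1)$ there are $d$ and $N_0$ with the following property. For $N\ge N_0$, every method making $N$ calls has expected error at least $(1-\eta)\sigma D/\sqrt N$ on some instance in $\R^d$ with $M=\sigma$.
\end{proposition}
{\bf Proof}. Let $\sigma=D=1$. Fix an integer $r\ge2$ and a small $\alpha>0$, let $N\ge r$, and put $\rho=(r-r^{2/3})/N$. With independent uniform unit vectors $v_j\in\R^d$, set
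$$
f(x)=\sqrt\rho\,\max_{j\le r}\big(\ip{v_j}x-3j\alpha\big),\qquad F(x,\xi)=\xi f(x)/\rho,\qquad\xi\sim{\rm Bernoulli}(\rho).
$$
The oracle returns $\xi/\rho$ times the gradient of the first active piece, so its second moment is $1$. By Chebyshev's inequality, with probability at least $1-r^{-1/3}$ fewer than $r$ samples equal $1$. Condition on such a sample sequence. List the queries with $\xi=1$, followed by the output. This list has at most $r$ points.

Let $x^j$ be the $j$-th point of the list when pieces $j,\ldots,r$ are deleted. It is independent of $v_j,\ldots,v_r$. With probability tending to $1$ as $d\to\infty$, uniformly in $N$, we have $|\ip{v_i}{x^j}|\le\alpha$ for all $i\ge j$ and $|\ip{v_i}{v_j}|\le\alpha$ for all $i\ne j$. Then no piece beyond $j$ is active at $x^j$, and by induction $x^j$ is also the $j$-th point of the true list. So the output has value at least $-\sqrt\rho\,(3r+1)\alpha$.

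Evaluating $f$ at the unit vector along $-\sum_jv_j$ gives $\min f\le-\sqrt{\rho/r}\,(1-r\alpha)/\sqrt{1+r\alpha}$. Finally, $\rho/r=(1-r^{-1/3})/N$. Choose $r$ large, then $\alpha$ small, then $d$ large. \hfill$\Box$

\section{Some discussion}\label{sec-disc}
We have shown that the $N^{-1/2}$ term for the problem \eqref{minimax} can be made to depend on the oracle noise alone, with the optimal constant and without smoothness. The bound improves on \eqref{old} when \eqref{burn} holds and $\bar\sigma$ is well below $M_*$. For smaller budgets, SAPS remains the better choice.

Two questions are left open. The first is the budget at which the rate $\sigma D/\sqrt N$ sets in. Up to logarithms, Theorem \ref{th-exp} shows that $d^2$ calls suffice, and Theorem \ref{th-low} with $s\approx\sqrt N$ shows that $d^{8/7}$ calls are necessary.

The second concerns arithmetic cost. Our theorems count oracle calls, and their constants are large. Each iteration needs the mean and covariance of a truncated Gaussian distribution, which we treat as exactly computable. They can be approximated by random walks \cite{LV}, but we have not analyzed that approximation or tested the method numerically.

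\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{lemma}\label{lem-gauss}
Let $P$ be a Gaussian distribution with covariance $\nu I$ on an affine space, conditioned on a convex set of positive volume. Let $z$ and $\Sigma$ be its mean and covariance, and put $\Lambda(a)=\log\int e^{\ip a{z-u}}dP(u)$. Then:
\begin{itemize}
\item[(i)] $\Sigma\preceq\nu I$, and $\Lambda(a)\le\nu\|a\|^2/2$ for all $a$;
\item[(ii)] $\Lambda(a)\le6\|a\|_\Sigma^2$ if $\|a\|_\Sigma\le1/2$;
\item[(iii)] $P\{\ip a{u-z}>t\}\ge1/e-t/\|a\|_\Sigma$ if $t\ge0$ and $\|a\|_\Sigma>0$.
\end{itemize}
\end{lemma}
{\bf Proof}. The Brascamp--Lieb inequality \cite{BL} states that conditioning a Gaussian distribution on a convex set does not increase its covariance. The Hessian of $\Lambda$ is the covariance of an exponential tilt of $P$, and this tilt is a distribution of the same kind. Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, part (i) follows.

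The variable $Y=\ip a{u-z}$ is centered and log-concave, with standard deviation $\varsigma=\|a\|_\Sigma$. If $\varsigma>0$, such a variable satisfies $P(Y\ge0)\ge1/e$, has density at most $1/\varsigma$, and obeys $P(|Y|>t\varsigma)\le e^{1-t}$; see \cite[Section 5]{LV}. The first two facts give (iii). The third gives $\E|Y|^j\le e\,j!\,\varsigma^j$. Hence $\E e^{-Y}\le1+e\sum_{j\ge2}\varsigma^j\le1+6\varsigma^2$ for $\varsigma\le1/2$, which is (ii). \hfill$\Box$\\

The next estimator is taken from \cite{NY,HS}.

\begin{lemma}\label{lem-med}
Form $8L$ independent averages, each of $j$ samples of $H(z,\xi)$. For each average, find the smallest ball centered there that contains more than half of the averages. Let ${\rm Med}(z,j)$ be an average whose ball has the least radius. Then $\|{\rm Med}(z,j)-h(z)\|\le6\sigma/\sqrt j$ with probability at least $1-e^{-L}$.
\end{lemma}
{\bf Proof}. Each average lies within $r=2\sigma/\sqrt j$ of $h(z)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-e^{-L}$. The selected ball then has radius at most $2r$ and contains one of these averages. \hfill$\Box$\\

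The last lemma is the Bernstein form of Pinelis's inequality \cite[Theorem 3.4]{Pin}.

\begin{lemma}\label{lem-pin}
Let $Y_j$ be martingale differences in a Hilbert space. Suppose that $\|Y_j\|\le a$ and $\sum_j\E[\|Y_j\|^2\mid\mathcal F_{j-1}]\le B^2$ almost surely. Then for $r>0$,
$$
\Prob\Big\{\max_k\Big\|\sum_{j\le k}Y_j\Big\|\ge r\Big\}\le2\exp\Big(-\frac{r^2}{2B^2+2ar/3}\Big).
$$
\end{lemma}

\end{document}
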